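# A sharp threshold for selective inference with the logistic lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when inference conditional on the model selected by the logistic lasso is possible. We consider $N$ binary responses, a Gaussian design with $d\gg N$ columns and a sparse signal. The answer changes abruptly when the number of selected variables crosses
$$s_c=4vN\,\frac{\log\log(d/N)}{\log(d/N)},$$
where $v$ is the average variance of a response given its covariates.

Below $s_c$, once false selections outnumber true variables, the closed-form $p$-values $\exp(-\lambda|\hat\vartheta_j|)$ of the selected null variables are asymptotically uniform, conditionally on the design and on the selected model. They need no sampling, no randomization and no knowledge of the signal.

Above $s_c$, the selected support determines the whole response vector, up to exchanging the two labels. No conditional pivot then exists, and selective tests of level $\alpha$ for the nullity of a coefficient have power at most $2\alpha+o(1)$.

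## 1 Introduction

Conditional post-selection inference (PSI) evaluates a test under the law of the response given the selected model. For a Gaussian response, the responses that lead to the observed model fill a set of positive volume. For a binary response they form a subset of the hypercube, which may be very small.

Duchemin and De Castro (2022) built their procedure SIGLE on this subset, which they explore by simulated annealing. In two of their experiments it has only 6 and 22 points. This raises a question that comes before the choice of a method: in high dimension, does the logistic lasso leave enough randomness for conditional inference? We answer it for Gaussian designs, with matching positive and negative results.

### 1.1 Post-selection inference for the high-dimensional logistic lasso

Let $\sigma(t)=1/(1+e^{-t})$. Given $X\in\mathbb R^{N\times d}$, the entries of $Y=(y_i)$ are independent Bernoulli variables with means $\pi^*=\sigma(X\vartheta^*)$. The logistic lasso is
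$$\hat\vartheta=\arg\min_{\vartheta}\ \sum_{i=1}^N\big[\log(1+e^{(X\vartheta)_i})-y_i(X\vartheta)_i\big]+\lambda\|\vartheta\|_1 .$$

**Assumption 1.** The entries of $X$ are independent $\mathcal N(0,1)$ variables. The penalty $\lambda$ and the vector $\vartheta^*$ are deterministic. The support $M^*$ of $\vartheta^*$ has size $k\le N^{1/3}$, and for a fixed $c_0>0$,
$$N^{1+c_0}\le d\le N^{1/c_0},\qquad c_0\le\frac{\lambda}{\sqrt{N\log d}}\le\frac1{c_0},\qquad\|\vartheta^*\|_2\le\frac1{c_0}.$$

This assumption is in force throughout. Let $\widehat M$ be the support of $\hat\vartheta$, let $S=\operatorname{sign}(\hat\vartheta)\in\{0,\pm1\}^d$, and let $r=Y-\sigma(X\hat\vartheta)$. Almost surely the solution is unique and $|\widehat M|\le N$ (Tibshirani, 2013). The Karush–Kuhn–Tucker (KKT) conditions read
$$X_j^\top r=\lambda S_j\quad(j\in\widehat M),\qquad|X_j^\top r|<\lambda\quad(j\notin\widehat M).\tag{1}$$
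The inequalities are almost surely strict, because $r$ is also the residual of the lasso without column $j$ when $j\notin\widehat M$.

The *selection event* is $E_M=\{Y'\in\{0,1\}^N:\widehat M(Y')=M\}$. By symmetry, $E_{\widehat M}$ always contains $Y$ and $1-Y$. We write $\overline{\mathbb P}$ for the law of $Y$ given $(X,\widehat M)$, and $J=\widehat M\setminus M^*$ for the set of false selections. With $Z\sim\mathcal N(0,1)$, we set
$$L=\log(d/N),\qquad v=\mathbb E\,\sigma'(\|\vartheta^*\|_2Z),\qquad s_c=\frac{4vN\log L}{L}.$$

### 1.2 When can inference be conducted?

For $j\in\widehat M$, define
$$p_j=\exp(-\lambda|\hat\vartheta_j|).$$

**Theorem 1 (below the threshold).** *Fix $\varepsilon\in(0,1)$ and a sequence $\omega_N\to\infty$. On the event $\mathcal A_-=\{\omega_N(k+1)\le|\widehat M|\le(1-\varepsilon)s_c\}$, the following statements hold.*

*(i) In probability,*
$$\frac1{|J|}\sum_{j\in J}\ \sup_{\alpha\in[0,1]}\big|\mathbb P(p_j\le\alpha\mid X,S)-\alpha\big|\longrightarrow0 .$$
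*The same holds with $\widehat M$ in place of $S$.*

*(ii) With probability tending to one, every $j$ with $|\vartheta_j^*|\ge L^{-1/2}$ is selected and has $p_j\le e^{-c_0\sqrt N/2}$.*

*(iii) With probability tending to one, $\overline{\mathbb P}(Y)\le e^{-N/L}$ and $|E_{\widehat M}|\ge e^{N/L}$.*

Here "on the event" means that failures outside $\mathcal A_-$ are not counted.

**Theorem 2 (above the threshold).** *Fix $\varepsilon>0$ and let $\mathcal A_+=\{|\widehat M|\ge(1+\varepsilon)s_c\}$. Then*
$$\mathbb P\big(\mathcal A_+\ \text{and}\ E_{\widehat M}\ne\{Y,1-Y\}\big)\longrightarrow0 .$$

A law with two atoms is at Kolmogorov distance at least $1/4$ from every continuous law. Above $s_c$, therefore, no function of the data can satisfy Theorem 1(i), or a conditional central limit theorem.

**Discussion.** These theorems lead to four questions.

**$\mathcal Q_1$: Does the same threshold govern exact tests?** A *selective test of level $\alpha$* is a map $\phi(X,Y)\in[0,1]$ with $\mathbb E[\phi\mid X,\widehat M]\le\alpha$ under every law of the null hypothesis. Part (b) below concerns the simple hypothesis that SIGLE tests in the saturated model.

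**Corollary 1.** *Fix $\alpha\in(0,1)$.*

*(a) Suppose that $\mathbb P(\mathcal A_+)\to1$. Every selective test of level $\alpha$ of a hypothesis containing $\vartheta=0$, such as $\{\vartheta_j=0\}$, has power at most $2\alpha+o(1)$ at $\vartheta^*$.*

*(b) Let $h\in[N^{-1/3},1]$. For $\xi\in\{\pm1\}^N$, test the mean vector $\pi^*$ against $\pi^*+h\,\xi\odot\pi^*\odot(1-\pi^*)$. The best power of a selective test of level $\alpha$, averaged over $X$ and a uniform $\xi$, tends to one if $\mathbb P(\mathcal A_-)\to1$. It is at most $2\alpha+o(1)$ if $\mathbb P(\mathcal A_+)\to1$.*

**$\mathcal Q_2$: Which penalties fall on each side?** Put $v_2=\mathbb E\,\sigma'(\|\vartheta^*\|_2Z)^2$.

**Proposition 1.** *(a) Let $\lambda^2=2vN\log(d/N^b)$ with $b>0$ fixed. If $b<1$, then $|J|=N^{b+o_{\mathbb P}(1)}$. If $b>1$, then $|J|\ge cN$ with probability tending to one.*

*(b) Let $\lambda^2=2vN\big[L+(\frac12-8\kappa v_2/v)\log L\big]$ with $\kappa>0$ fixed. Then $|\widehat M|/s_c\to\kappa$ in probability.*

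Under the global null, the critical penalty is thus $\lambda^2=\frac N2(L-\frac32\log L)$.

**$\mathcal Q_3$: Can the selection event be explored by local moves?** Local moves fail long before inference does.

**Theorem 3.** *With probability tending to one, no other point of $E_{\widehat M}$ is within Hamming distance $|\widehat M|^2/(N\log^2N)$ of $Y$.*

Once $|\widehat M|\ge\sqrt N\log N$, a chain that flips one label at a time and stays in $E_{\widehat M}$ can never leave $Y$. Theorem 1 still applies in this range, up to $s_c$.

**$\mathcal Q_4$: Where does $s_c$ come from?** Here is the heuristic. Comparing $\binom ds$ with $2^N$ suggests a threshold of order $N/L$. This is too small, because the $s$ selected null columns are noisy copies of one residual vector. Their signed sum is the output of a Gaussian channel with input $Y$ and signal-to-noise ratio $\Gamma\approx2sL/(Nv)$. It leaves about $Ne^{-\Gamma/8}$ labels ambiguous. The rest of (1) carries information of order $s$, and these two quantities balance at $\Gamma\approx8\log L$.

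### 1.3 Related works

The conditional framework is that of Lee et al. (2016) and Fithian et al. (2014).

- **Logistic regression without randomization.** Taylor and Tibshirani (2018) derive a polyhedral method heuristically. The conditional limit theorems of Duchemin and De Castro (2022) keep the model size fixed and place conditions on the conditional covariance of $Y$; we do not use them. Shen et al. (2026) linearize the model and match the selection events under strict dual feasibility and beta-min conditions. Umezu and Takeuchi (2019) treat marginal screening.
- **Other non-Gaussian settings.** Tian and Taylor (2017) and Tibshirani et al. (2018) study selection events that are affine in the response. Tian and Taylor (2018) and Perry et al. (2026) add noise to the selection step.
- **Limits of conditioning.** Ota (2027) shows that selective intervals in the Gaussian linear model are inflated by a factor of order $\sqrt N$ when $d\asymp N$. His Theorem 2.3 rules out competing sign vectors by a union bound over the inactive constraints. We apply the same mechanism to competing responses. Nakamura (2026) discusses degenerate and disconnected selection events for classification trees.
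- **Binary perceptrons.** The event $E_\emptyset=\{\|X^\top(Y-\frac12)\|_\infty\le\lambda\}$ is the symmetric binary perceptron of Aubin et al. (2019). Its typical solutions are isolated (Perkins and Xu, 2021; Abbe et al., 2021) and hard to sample for stable algorithms (El Alaoui and Gamarnik, 2024). Theorem 3 is an analogue of their isolation property for the nonlinear system (1).

An exponential limit related to Theorem 1(i) appears in the covariance test of Lockhart et al. (2014). We know of no earlier result showing that a selected support determines the response.

### 1.4 Contributions and organization of the paper

1. We describe the residual and the selected columns for every penalty in Assumption 1 (Section 2).
2. We approximate the conditional law of $Y$ by an explicit product measure and derive the pivot $p_j$ (Section 3).
3. We show that the selection event collapses to two points at the same threshold (Section 4).

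All proofs are in the Appendix.

**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm, $s_{\min}$ is the least singular value and $\bar\Phi$ is the Gaussian tail. We write $X_M$ for a set of columns and $W_F$ for a set of rows. We put $\ell(m)=m\log(eN/m)$, so that $\binom Nm\le e^{\ell(m)}$. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$.

The constants $c,C>0$ may change from line to line. A statement holds *w.h.p.* if, for every $\epsilon>0$, it has probability at least $1-\epsilon$ for large $N$, with constants that may depend on $\epsilon$. For a statement without such constants, this means probability tending to one.

## 2 A useful description of the selected model

Let $X_*=X_{M^*}$ and $\mathcal F_0=\sigma(Y,X_*)$. The null columns, indexed by $\mathcal N=[d]\setminus M^*$, are independent of $\mathcal F_0$. Put $r^*=Y-\pi^*$, $D=\operatorname{Diag}(\pi^*\odot(1-\pi^*))$ and $s=|J|$. Let $r^{(j)}$ be the residual of the lasso without column $j$.

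Call a matrix $W$ with $N$ rows and at most $k+1$ columns *regular* if $\|W^\top W-N\,\mathrm{Id}\|=o(N)$ and $\|W_F\|^2\le C(k+\ell(|F|))$ for all $F\subseteq[N]$. It then satisfies $s_{\min}(W_I)\ge\sqrt N/2$ whenever $|I|\ge(1-c_1)N$, for a small constant $c_1$.

### 2.1 The residual

**Proposition 2.** *On an event $\mathcal E_0\in\mathcal F_0$ of probability tending to one, there are an $\mathcal F_0$-measurable unit vector $w$ and number $\rho\in N^{-1}\mathbb Z\cap[c\sqrt N,\sqrt N]$ with the following properties. Set*
$$\tau=\lambda/\rho,\qquad\bar s=2d\,\bar\Phi(\tau).$$
*In the* sparse case *$\bar s\le NL^{-3/4}$ we have $w=r^*/\|r^*\|$, and we set $\eta=L^{-1/4}$. Otherwise we set $\eta=1$.*

*(a) The matrix $W_0=[X_*,\sqrt Nw]$ is regular, $\bar s\le(1-c)N$, and*
$$\frac{c\bar s}N-\frac CL\le1-\frac{\rho}{\sqrt{Nv}}\le\frac{C\bar s}N+\frac CL.\tag{2}$$

*(b) Given $\mathcal F_0$, with probability at least $1-d^{-8}$,*
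$$\big|\|r\|-\rho\big|\le N^{1/3},\qquad\|r-\rho w\|\le C\eta\sqrt{N/L}.\tag{3}$$
*The same is true of $r^{(j)}$ for each $j\in\mathcal N$.*

*(c) With the same probability, for every $\epsilon>0$ and large $N$, at most $\epsilon N$ entries of $X\hat\vartheta$ exceed a constant $C_\epsilon$ in absolute value.*

Note that $\tau^2\asymp L$, and that (3) implies $w^\top r=\rho(1+O(\eta/L))$.

**Reduction to cells.** A *cell* is an event $\mathcal E=\mathcal E_0\cap\{\rho=\rho_0\}$ of probability at least $N^{-2}$. Since $\rho$ takes at most $N^{3/2}$ values, the cells cover an event of probability tending to one. It therefore suffices to argue along an arbitrary sequence of cells, and we may pass to subsequences.

From now on, probabilities are conditional on a cell unless stated otherwise. The numbers $\rho,\tau,\bar s,\eta$ are then deterministic.

### 2.2 The support

For $j\in\mathcal N$, put
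$$T_j=X_j^\top w,\qquad X_j^\perp=X_j-T_jw,\qquad\zeta_j=\tau(|T_j|-\tau),\qquad S_j^0=\operatorname{sign}(T_j)\,\mathbf 1_{\zeta_j>0}.$$
The $T_j$ are independent $\mathcal N(0,1)$ variables, independent of $(\mathcal F_0,X^\perp)$. The density of $\zeta_j$ at $z$ is at most $C(\bar s/d)e^{-z}$, and is equivalent to $(\bar s/d)e^{-z}$ on compact sets.

**Proposition 3.** *(a) $s=\bar s+o_{\mathbb P}(\bar s)+O_{\mathbb P}(1)$.*

*(b) For $j\in\mathcal N$,*
$$\mathbb P(S_j\ne S_j^0\mid\mathcal F_0,T_j)\le Ce^{-c\zeta_j^2/\eta^2}+d^{-8},\qquad\mathbb P(S_jT_j<0\mid\mathcal F_0,T_j)\le2d^{-8}.$$

*(c) Suppose $\bar s\to\infty$. Then $\mathbb E\|T_J-\tau S_J\|^2\le C\bar s/L$. If events $A_\varsigma$, indexed by $\varsigma\in\{0,\pm1\}^{\mathcal N}$, all satisfy $\mathbb P(A_\varsigma\mid\mathcal F_0,T)\le e^{-u}$, then*
$$\mathbb P(A_{S_{\mathcal N}})\le(C\eta\bar s+2)/u.\tag{4}$$

Inequality (4) lets us treat $X_J^\perp$ almost as if $J$ were fixed. Let $W=[W_0,X_J^\perp]$, and let $\mathcal W$ be its column space. It contains $X_j$ for all $j\in M^*\cup J$.

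**Proposition 4.** *Suppose $\bar s\to\infty$ and $k\le\bar s$. The following hold w.h.p.*

*(a) $\|W_F\|^2\le C(s+\ell(|F|))$ for all $F$, and $s_{\min}(W_I)\ge c\sqrt N$ whenever $|I|\ge(1-c_1)N$.*

*(b) For $u\in\mathcal W$, $|F|\le c_1N/3$ and $z=X\hat\vartheta$,*
$$\sum_{i\notin F}u_i\big[\sigma(z_i+u_i)-\sigma(z_i)\big]\ge\frac{c\|u\|^2}{1+\|u\|/\sqrt N}.$$

*(c) In the sparse case,*
$$\|(X_J^\perp)^\top DW_0\|\le C\sqrt{Ns},\qquad\|(X_J^\perp)^\top DX_J^\perp-Nv\,\mathrm{Id}\|=o(N).$$
*Moreover $\|(\bar D-D)W\|=o(\sqrt N)$ for all diagonal $\bar D$ with entries in $[0,1]$ and $\operatorname{Tr}(\bar D-D)^2=o(N)$.*

**Lemma 1.** *Suppose $\bar s\to\infty$ and $k\le\bar s\le Cs_c$. Then w.h.p.*
$$\|\hat\vartheta-\vartheta^*\|=o(L^{-1/2}),\qquad\sum_{j\in J}\big(\lambda|\hat\vartheta_j|-\zeta_j\big)^2=o(s).$$

## 3 The conditional distribution below the threshold

In this section we assume
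$$\bar s/(k+1)\to\infty,\qquad\bar s\le(1-\varepsilon)s_c.\tag{5}$$
A *summary* is a function $B=(\varsigma,B')$ of $(X,Y)$, where $\varsigma\in\{0,\pm1\}^{\mathcal N}$ has $|\varsigma|$ nonzero entries, such that:

- $B'$ takes at most $3^{|\varsigma|+k}$ values for each $\varsigma$;
- $\mathbb E|\varsigma|\le C\bar s$, and $|\varsigma|\le(1+\varepsilon/4)\bar s$ with probability tending to one;
- $\mathbb E\sum_j|\varsigma_j|\,\tau^2(T_j-\tau\varsigma_j)^2\le C\bar s$.

By Proposition 3, $S=(S_{\mathcal N},S_{M^*})$ is a summary. Define $\Gamma_\varsigma=|\varsigma|\lambda^2/(Nv)^2$ and
$$\tilde\pi=\sigma\Big(X\vartheta^*+\frac{\lambda}{Nv}X_{\mathcal N}\varsigma-\frac{\Gamma_\varsigma}2(1-2\pi^*)\Big).\tag{6}$$

**Proposition 5.** *Let $\nu$ be the law of $Y$ given $X$ and a summary $B$. Let $\mu=\bigotimes_i\mathrm{Ber}(\tilde\pi_i)$ and $n=NL^{-1+\varepsilon/4}$. Then*
$$\mathbb E\,\mathrm{KL}(\nu\,\|\,\mu)\le C(\bar s\log L+L)=o(n),$$
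*and $\sum_i\tilde\pi_i(1-\tilde\pi_i)\ge n$ with probability tending to one.*

This remaining randomness is enough to make the overshoot $\zeta_j$ exponential for a fixed design.

**Lemma 2.** *Let $j\in\mathcal N$, and let $B$ be a summary that does not depend on $X_j$ and has $\varsigma_j=0$. For each $x>0$,*
$$\mathbb E\big|\mathbb P(T_j>\tau,\ \zeta_j>x\mid X,B)-e^{-x}\,\mathbb P(T_j>\tau\mid X,B)\big|=o(\bar s/d).$$

Lemma 2 does not apply to $S$, which depends on all the columns. To prove Theorem 1, we apply it to thresholded versions of the $T_j$. We then show that $S$ adds only $o(\bar s)$ nats to these, which is too little to affect most of the overshoots.

## 4 The selection event above the threshold

### 4.1 Main arguments

Given $Y$ and the selected columns, the inactive null columns are independent. A competing response $Y'$ therefore satisfies all their constraints with probability at most $e^{-\Lambda(Y')}$, for an explicit $\Lambda$.

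If $Y'$ differs from $Y$ in a small number $m$ of labels, then $\Lambda$ is at least of order $s\sqrt{Lm/N}$, which exceeds the entropy $\ell(m)$. For larger $m$, it is at least the log-likelihood ratio of the Gaussian channel behind (6). The Bhattacharyya bound from coding theory then gives the same exponent $\Gamma/8$ as in Proposition 5. This is why the two thresholds coincide.

### 4.2 Discussion and final remarks

The results concern independent Gaussian covariates, a deterministic penalty and a model without intercept. The validity in Theorem 1(i) is asymptotic and averaged over the selected null variables. The error terms decay very slowly, so $s_c$ should not be read as an accurate cutoff in small samples. Theorem 2 does not restrict unconditional methods, sample splitting or randomized selection.

## Guidelines for the Appendix

- Sections A.1–A.4 prove the results of Section 2.
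- Sections A.5–A.7 prove the results of Section 3 and Theorem 1.
- Section A.8 proves Theorems 2 and 3. It uses only Propositions 2–4.
- Sections A.9 and A.10 prove Corollary 1 and Proposition 1.

## A Proofs

### A.1 Proof of Proposition 2

Let $\mathcal E_0$ be the event on which the following hold.

- **(E1)** $X_*$ is regular, and $\|X_*\theta\|_4\le CN^{1/4}\|\theta\|$ for all $\theta$.
- **(E2)** $\|X_*^\top r^*\|_\infty$ and $\|X_*^\top Dr^*\|_\infty$ are at most $C\sqrt{NL}$. Both $\|r^*\|^2$ and $\operatorname{Tr}D$ equal $Nv+O(N^{2/3})$, and $r^{*\top}Dr^*=Nv_2+O(N^{2/3})$.
- **(E3)** $\sum_i\big((1-2y_i)(X_*\theta)_i\big)_+\ge cN\|\theta\|$ for all $\theta$.

Its probability tends to one. Property (E1) follows from the usual Gaussian singular value bounds, a union bound over $F$ and Chevet's inequality. Property (E2) follows from sub-Gaussian tail bounds. The sum in (E3) has mean at least $cN\|\theta\|$. By symmetrization and contraction, its fluctuations are $O_{\mathbb P}(\sqrt{kN})\|\theta\|$, uniformly in $\theta$.

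We now condition on $\mathcal F_0$ and work on $\mathcal E_0$.

**First step: an auxiliary problem.** For $p=Y-r\in[0,1]^N$, let
$$f(r)=\sum_i\big[p_i\log p_i+(1-p_i)\log(1-p_i)\big].$$
This function is 4-strongly convex and takes values in $[-N,0]$. By (1), the lasso residual minimizes $f$ on $\mathcal C\cap K$, where
$$\mathcal C=\{r:Y-r\in[0,1]^N,\ \|X_*^\top r\|_\infty\le\lambda\},\qquad K=\{r:\|X_{\mathcal N}^\top r\|_\infty\le\lambda\}.$$

Let $g\in\mathbb R^N$ and $h\in\mathbb R^{\mathcal N}$ be independent standard Gaussian vectors. For compact sets $U,V$ and a continuous $\phi$, put
$$\Psi=\min_{r\in U}\max_{\theta\in V}\{r^\top X_{\mathcal N}\theta+\phi(r,\theta)\},\qquad\Psi'=\min_{r\in U}\max_{\theta\in V}\{\|r\|h^\top\theta-\|\theta\|g^\top r+\phi(r,\theta)\}.$$
Gordon's theorem, in the form of Thrampoulidis et al. (2015, Theorem 3), gives $\mathbb P(\Psi<a)\le2\mathbb P(\Psi'\le a)$. If $U,V$ are convex and $\phi$ is convex–concave, it also gives $\mathbb P(\Psi>a)\le2\mathbb P(\Psi'\ge a)$.

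Define the convex nondecreasing function $\psi$ and the convex set $K'$ by
$$\psi(a)=\max_{\|\theta\|=1}\{a\,h^\top\theta-\lambda\|\theta\|_1\},\qquad K'=\{r:\psi(\|r\|)\le g^\top r\}.$$
Take for $V$ the unit ball, take $\phi=-\lambda\|\theta\|_1$, and let $a\downarrow0$. We obtain
$$\mathbb P(U\cap K\ne\emptyset)\le2\mathbb P(U\cap K'\ne\emptyset),\qquad\mathbb P(U\cap K=\emptyset)\le2\mathbb P(U\cap K'=\emptyset),\tag{7}$$
where the second bound requires $U$ to be convex.

Let $r^\dagger_i=c'r_i^*\mathbf 1_{g_ir_i^*>0}$, with $c'$ a small constant. By (E2) and sub-Gaussian tail bounds, there is a set $\Omega_1$ of pairs $(g,h)$, of probability at least $1-d^{-9}$, on which
$$\|h\|_\infty\le C\sqrt L,\qquad r^\dagger\in\mathcal C,\qquad g^\top r^\dagger\ge cN,\qquad f(r^\dagger)\le-cN.$$
On $\Omega_1$ we also have $\psi(\|r^\dagger\|)\le0$, because $\|r^\dagger\|\|h\|_\infty\le\lambda$. Thus $r^\dagger$ satisfies the constraint of $K'$ with slack $cN$.

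**Second step: the auxiliary minimizer.** Let $\tilde r$ minimize $f$ on $\mathcal C\cap K'$. The bounds of this step hold with probability $1-o(1)$.

From $f(\tilde r)\le-cN$ we get $\|\tilde r\|\ge c\sqrt N$. The slack of $r^\dagger$ gives a Lagrange multiplier $\mu\in[0,C]$ for $K'$. Writing $Y-\tilde r=\sigma(\tilde u)$, the optimality conditions are
$$\tilde u=X_*\tilde\theta+\beta\tilde r-\mu g,\qquad\tilde\theta^\top X_*^\top\tilde r=\lambda\|\tilde\theta\|_1,\qquad\beta=\mu\psi'/\|\tilde r\|,$$
where $\psi'\ge0$ is a subgradient of $\psi$ at $\|\tilde r\|$.

With $z_i=(2y_i-1)\tilde u_i$, we have $\tilde u_i\tilde r_i=z_i\sigma(-z_i)\le1-(z_i)_-/2$. Multiplying the first equation by $\tilde r$ gives $\beta\|\tilde r\|^2+\frac12\sum_i(z_i)_-\le CN$. Hence $\beta\le C$. By (E3), $\|\tilde\theta\|\le C$, and so $\|\tilde u\|\le C\sqrt N$.

For $b\in[0,C]$, let $r_b=Y-\sigma(u_b)$ minimize $f+\frac b2\|\cdot\|^2$ on $\mathcal C$. The same argument gives $u_b=X_*\theta_b+br_b$ with $\|\theta_b\|\le C$. The curve $b\mapsto r_b$ is $\mathcal F_0$-measurable and $\sqrt N$-Lipschitz. A net therefore gives $\sup_b|g^\top r_b|\le C\sqrt{NL}$.

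By strong convexity,
$$(4+\beta)\|\tilde r-r_\beta\|^2\le\mu\,g^\top(\tilde r-r_\beta).\tag{8}$$
The entries of $\tilde u$ and $u_\beta$ are bounded on a set $I$ of $(1-c_1)N$ indices. There, $|\tilde u_i-u_{\beta,i}|\le C|\tilde r_i-r_{\beta,i}|$. Hence
$$\big\|\big(X_*(\tilde\theta-\theta_\beta)-\mu g\big)_I\big\|\le C\|\tilde r-r_\beta\|.$$
Since $[X_*,g]$ is regular, this gives $\|\tilde r-r_\beta\|\ge c\mu\sqrt N$. Together with (8),
$$c\mu N-C\sqrt{NL}\le g^\top\tilde r\le(1+o(1))\frac{\mu N}{4+\beta}+C\sqrt{NL}.\tag{9}$$

When $\psi(a)>0$, we have $\psi(a)^2=a^2\sum_j(|h_j|-\lambda/a)_+^2$. Put $\mathsf s(a)=2d\bar\Phi(\lambda/a)$. Chebyshev's inequality on a grid of values of $\lambda/a$ with mesh $L^{-2}$, together with monotonicity, gives
$$\psi(a)\asymp\sqrt{N\mathsf s(a)/L},\qquad\psi(a)\psi'(a)/a=(1+o(1))\,\mathsf s(a),\tag{10}$$
uniformly over $a\le C\sqrt N$ with $\mathsf s(a)\ge N^{0.9}$.

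Write $\mathsf s=\mathsf s(\|\tilde r\|)$ and $\mathsf s_+=\max(\mathsf s,N^{0.9})$. By monotonicity, $\psi(\|\tilde r\|)\le C\sqrt{N\mathsf s_+/L}$ and $\psi'\le C\sqrt{L\mathsf s_+}$. If $\mu>0$, then $\psi(\|\tilde r\|)=g^\top\tilde r$. So (9) gives $\mu\le C\sqrt{\mathsf s_+/(NL)}$ in all cases, and
$$\beta\le C\mathsf s_+/N,\qquad\|\tilde r-r_\beta\|\le C\sqrt{\mathsf s_+/L}.\tag{11}$$
If $\mathsf s\ge N^{0.9}$, multiply $\psi(\|\tilde r\|)\le g^\top\tilde r$ by $\psi'/\|\tilde r\|$ and use (9) and (10). This gives
$$\mathsf s\le(1+o(1))\frac{N\beta}{4+\beta}\le(1-c)N.\tag{12}$$

**Third step: concentration and transfer.** Take two points of $\Omega_1$ at distance at most $2\log N$. Their constraint functions differ by at most $C\sqrt N\log N$ on $\mathcal C$. Mixing the minimizer of one problem with the vector $r^\dagger$ of the other, with weight $C\log N/\sqrt N$, gives a feasible point of the other. The two optimal values therefore differ by at most $C\sqrt N\log N$. By strong convexity, the two minimizers are at distance $o(N^{0.3})$.

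Round $(\beta,\|\tilde r\|,f(\tilde r))$ down to multiples of $1/N$. Some value $(\beta,\rho,f_0)$ is taken on a subset of $\Omega_1$ of probability at least $N^{-6}$ on which the second step holds. Fix this value, and put $\bar s_+=\max(\bar s,N^{0.9})$.

By Gaussian concentration, with probability at least $1-2d^{-9}$, the pair $(g,h)$ lies in $\Omega_1$ and within distance $\log N$ of that subset. The convex set $U_1=\{r\in\mathcal C:f(r)\le f_0+N^{0.6}\}$ then meets $K'$. By strong convexity, every point of $U_1\cap K'$ satisfies
$$\big|\|r\|-\rho\big|<N^{1/3},\qquad\|r-r_\beta\|<C\sqrt{\bar s_+/L}.\tag{13}$$
Apply (7) to $U_1$, and to the compact set of its points that violate (13). The lasso residual then satisfies (13) with probability at least $1-d^{-8}$.

Deleting column $j$ amounts to replacing $h_j$ by $0$. This keeps $(g,h)$ in $\Omega_1$ and moves it by less than $\log N$. So (13) also holds for $r^{(j)}$, with the same probability.

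Part (c) follows from (13) and $\|u_\beta\|\le C\sqrt N$. The bound $\bar s\le(1-c)N$ follows from (12).

**Fourth step: the direction.** By (E2),
$$4\|r^*-r_b\|^2\le(r^*-r_b)^\top(u_b-X\vartheta^*)\le C\sqrt{kNL}+b\sqrt N\|r^*-r_b\|.$$
Hence $\|r^*-r_b\|\le Cb\sqrt N+N^{0.35}$.

Take $w=r^*/\|r^*\|$ in the sparse case and $w=r_\beta/\|r_\beta\|$ otherwise. Then (3) follows from (11) and (13). Both choices satisfy $\|w\|_\infty\le C/\sqrt N$ and $\|X_*^\top w\|\le C\sqrt{kL}$, so $W_0$ is regular. The upper bound in (2) also follows, because $\sqrt{\bar s_+/L}\le\bar s_+/\sqrt N+\sqrt N/L$.

For the lower bound, repeat the argument after (8) with $u_\beta-u_0=X_*(\theta_\beta-\theta_0)+\beta r_\beta$. It gives $\|r_\beta-r_0\|\ge c\beta\sqrt N$. On the other hand,
$$4\|r_\beta-r_0\|^2\le\beta\,r_\beta^\top(r_0-r_\beta)\le\beta\|r_\beta\|\big(\|r_0\|-\|r_\beta\|\big).$$
Thus $\|r_0\|-\|r_\beta\|\ge c\beta\sqrt N$. By (12), $\beta\ge c\bar s/N$ when $\bar s\ge2N^{0.9}$. The lower bound in (2) follows from (13) and Young's inequality. ∎

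### A.2 Proof of Proposition 3

**(a)** We use a counting identity from scenario optimization (see Garatti and Campi, 2022). Condition on $\mathcal F_0$, and call a residual *good* if its norm is within $N^{1/3}$ of $\rho$. A new Gaussian column violates the constraint of a good residual with probability $(1+o(1))\bar s/d$.

Let $a_q$ be the probability that the lasso on $X_*$ and $q$ null columns selects all $q$ of them and has a good residual. With $n'\asymp d$ null columns, the probability of selecting exactly $q\le N$ of them with a good residual is
$$\binom{n'}qa_q\exp\big(-(1+o(1))\,\bar sn'/d\big).$$
This is at most one for $n'=\lfloor b(d-k)\rfloor$, whatever the fixed $b>0$. Comparing with $n'=d-k$, we get
$$\mathbb P(s=q,\ r\text{ good})\le b^{-q}\exp\big((b-1)\bar s+o(q+\bar s)\big).$$
Sum over $q$, with $b$ slightly above one for the upper tail and slightly below one for the lower tail.

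**(b)** By convexity, $S_j=\operatorname{sign}(X_j^\top r^{(j)})\mathbf 1\{|X_j^\top r^{(j)}|>\lambda\}$. Given $\mathcal F_0$, the vector $r^{(j)}$ is independent of $X_j$. When it satisfies (3),
$$X_j^\top r^{(j)}/\rho=(1+a)T_j+bZ,\qquad|a|\le C\eta/\tau^2,\quad|b|\le C\eta/\tau,$$
where $Z\sim\mathcal N(0,1)$ is independent of $(T_j,a,b)$.

The event $S_j\ne S_j^0$ forces $|aT_j+bZ|\ge|\zeta_j|/\tau$, and so $|Z|\ge c|\zeta_j|/\eta-C$. The event $S_jT_j<0$ forces $|Z|\ge c\tau^2$. Both bounds follow.

**(c)** The first bound follows by integrating (b) against the density of $\zeta_j$. A three-valued variable that differs from a known value with probability $q$ has entropy at most $C\sqrt q$. Therefore
$$H(S_{\mathcal N}\mid\mathcal F_0,T)\le C\bar s\int e^{-z-cz^2/\eta^2}dz+1\le C\eta\bar s+1 .$$
Compare the joint law of $(X,S_{\mathcal N})$ with the law under which they are independent given $(\mathcal F_0,T)$. The relative entropy is the quantity just bounded. By data processing, it is at least $u\,\mathbb P(A_{S_{\mathcal N}})-\log2$. This proves (4). Such transfer bounds are standard in adaptive data analysis (Russo and Zou, 2016; Bassily et al., 2018). ∎

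### A.3 Proof of Proposition 4

By (4), it suffices to prove the matrix bounds for a fixed $J$ with $\bar s/2\le s\le\min(2\bar s,(1-c)N)$. The failure probability must be at most $e^{-C'\bar s}$, for an arbitrary constant $C'$. For a fixed $J$, the columns of $X_J^\perp$ are independent $\mathcal N(0,\mathrm{Id}-ww^\top)$ vectors.

**(a)** We have $\|(X_J^\perp)_F\|\le\sqrt s+\sqrt{|F|}+t$ except with probability $e^{-t^2/2}$. Take $t^2/2=C'\bar s+2\ell(|F|)$ and sum over $F$. This gives the upper bound.

For the lower bound, fix $I$ and project $(X_J^\perp)_I$ on the orthogonal complement of the columns of $(W_0)_I$. The result is a standard Gaussian matrix $G$ of size $m\times s$, with $m-s\ge cN$ if $c_1$ is small. For $m\ge s+4$ and $t\ge1$, Halko et al. (2011, Proposition 10.4) give
$$\mathbb P\Big(s_{\min}(G)\le\frac{m-s+1}{et\sqrt m}\Big)\le t^{-(m-s+1)}.$$
A large constant $t$ allows a union bound over all $I$. For $\theta=(\theta_1,\theta_2)$, we then have both
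$$\|W_I\theta\|\ge c\sqrt N\|\theta_2\|\quad\text{and}\quad\|W_I\theta\|\ge\tfrac12\sqrt N\|\theta_1\|-C\sqrt N\|\theta_2\|.$$
The lower bound follows.

**(b)** All terms of the sum are nonnegative. Remove $F$, the indices with $|z_i|>C$, and those with $|u_i|>C\|u\|/\sqrt N$. By Proposition 2(c), at least $(1-c_1)N$ indices remain. By (a), they carry a fixed fraction of $\|u\|^2$. Each of their terms is at least $cu_i^2/(1+|u_i|)$.

**(c)** The first bound is a Gaussian operator norm bound. The second follows from the Hanson–Wright inequality and a net of the sphere, since $s=o(N)$ and $\operatorname{Tr}D=Nv+o(N)$. For the last one, $|\bar D_{ii}-D_{ii}|=o(1)$ outside a set $F$ of size $o(N)$, and $\|W_F\|=o(\sqrt N)$ by (a). ∎

### A.4 Proof of Lemma 1

We are in the sparse case. Let $\theta=\hat\vartheta-\vartheta^*$, and write $u=X\theta=u_1+u_2$ with
$$u_1=X_*\theta_{M^*}+(T_J^\top\theta_J)w,\qquad u_2=X_J^\perp\theta_J.$$
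We have $X_J^\top(r^*-r)=\|r^*\|T_J-\rho\tau S_J$. By (2) and Proposition 3(c), its norm is at most $C\sqrt{Ns/L}\,\log L$. Also $\|X_*^\top(r^*-r)\|\le C\sqrt{kNL}$.

Since $u^\top(r^*-r)=\theta^\top X^\top(r^*-r)$, parts (a) and (b) of Proposition 4, the latter applied to $-u$, give
$$\sqrt N\|\theta\|+\|u_1\|+\|u_2\|\le C\varrho,\qquad\varrho=\sqrt{s/L}\,\log L+\sqrt{kL}=o(\sqrt{N/L}).\tag{14}$$
This proves the first claim.

Next, $r^*-r=Du_1+R+\bar Du_2$. Here $\|R\|\le\|u_1\|_4^2\le C\varrho^2/\sqrt N$ by (E1). The matrix $\bar D$ contains secant slopes of $\sigma$, and $\operatorname{Tr}(\bar D-D)^2\le C\varrho^2$. Proposition 4(c) gives
$$(X_J^\perp)^\top(r^*-r)=Nv\,\theta_J+o(N\|\theta_J\|)+O(\varrho\sqrt s+\varrho^2).$$
The last error is $o(\sqrt{Ns/L})$. Since $(X_J^\perp)^\top r^*=0$, the left side also equals
$$(w^\top r)T_J-\lambda S_J=\rho(T_J-\tau S_J)+o(\sqrt{Ns/L}).$$
Multiply by $\lambda/(Nv)$, and use $\lambda\rho/(Nv)=(1+o(1))\tau$. This gives $\|\lambda\theta_J-\tau(T_J-\tau S_J)\|=o(\sqrt s)$. Finally, w.h.p. $S_jT_j=|T_j|$ for all $j\in J$, by Proposition 3(b). ∎

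### A.5 Proof of Proposition 5

Define a reference law $\mathbb Q$ for $(X,Y,B)$ as follows.

- The pair $(X_*,Y)$ has its original law, with no conditioning on the cell.
- The $\varsigma_j$ are independent of this pair and of each other, with $\mathbb Q(\varsigma_j=1)=\mathbb Q(\varsigma_j=-1)=\bar\Phi(\tau)$. The variable $B'$ is uniform given $\varsigma$.
- Given all this, the null columns are independent $\mathcal N(\varsigma_j\lambda r^*/(Nv),\mathrm{Id})$ vectors.

By Bayes' formula, the law of $Y$ given $(X,B)$ under $\mathbb Q$ is $\mu$.

Put $\tau_1=\lambda\|r^*\|/(Nv)$. By (2), $|\tau_1-\tau|\le1$. We have
$$\log\frac{d\mathbb P}{d\mathbb Q}\le2\log N+\log\frac1{\mathbb Q(B)}-\sum_{j:\varsigma_j\ne0}\Big[\frac{\tau^2}2+\tau_1(\varsigma_jT_j-\tau)-\frac{(\tau_1-\tau)^2}2\Big],$$
$$\log\frac1{\mathbb Q(B)}\le|\varsigma|\Big(\frac{\tau^2}2+\log(C\tau)\Big)+C\bar s.$$
The terms $\tau^2/2$ cancel. By the definition of a summary, $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le C(\bar s\log L+L)$. The chain rule gives the first claim.

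Since $\tau^2\le2\log(d/\bar s)$, condition (5) implies
$$\Gamma_\varsigma\le8\big(1-3\varepsilon/4+o(1)\big)\log L\qquad\text{whenever }|\varsigma|\le(1+\varepsilon/4)\bar s.$$
Under $\mathbb Q$, given $(X_*,Y,B)$, the terms added to $(X\vartheta^*)_i$ in (6) are independent with laws $\mathcal N(\Gamma_\varsigma(y_i-\frac12),\Gamma_\varsigma)$. Each lies in $[-1,1]$ with probability at least
$$ce^{-\Gamma_\varsigma/8}/\sqrt{1+\Gamma_\varsigma}\ge L^{-1+\varepsilon/2}.$$
Also, $|(X\vartheta^*)_i|\le1$ with probability at least $c$, independently over $i$.

By Chernoff's bound, the event $\{|\varsigma|\le(1+\varepsilon/4)\bar s,\ \sum_i\tilde\pi_i(1-\tilde\pi_i)<n\}$ has $\mathbb Q$-probability at most $e^{-n}$. Since $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=o(n)$, its $\mathbb P$-probability tends to zero. ∎

### A.6 Proof of Lemma 2

The measures $\nu$ and $\mu$ depend only on $(X_{-j},B)$, and $G=X_j$ is independent of $(Y,X_{-j},B)$. We view $w$ as a function of $Y$, and write $\nu[\cdot]$ for integration in $Y$.

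**First step: reduction to Fourier modes.** Put $U=\tau(G^\top w-\tau)$ and $\chi(t)=e^{-t}(\mathbf 1_{t>x}-e^{-x}\mathbf 1_{t>0})$, so that $\int\chi=0$. We must show that
$$\mathbb E\big|\nu[e^U\chi(U)]\big|=o(e^{-\tau^2/2}/\tau).\tag{15}$$
For every unit vector $w$ and every integrable $\chi$,
$$\mathbb E_G\big[e^U|\chi(U)|\big]\le\|\chi\|_1\,e^{-\tau^2/2}/\tau.\tag{16}$$

Functions whose Fourier transform is smooth and compactly supported in $\mathbb R\setminus\{0\}$ are dense among the integrable functions of integral zero. By (16), we may assume that $\chi$ is such a function.

Let $\delta\to0$ slowly, and put $n_1=\sum_i\tilde\pi_i(1-\tilde\pi_i)$. Let $\nu'$ be the restriction of $\nu$ to $\{\nu\le e^{\delta n}\mu\}$ if $n_1\ge n$, and zero otherwise. By Proposition 5, the expected mass of $\nu-\nu'$ tends to zero. By (16), we may replace $\nu$ by $\nu'$.

By Fourier inversion, (15) now follows from
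$$\mathbb E_G\big|\nu'[e^{zG^\top w}]\big|=o(e^{\tau^2/2}/\tau),\qquad z=\tau+i\omega,\quad c\tau\le|\omega|\le C\tau.\tag{17}$$

**Second step: overlaps.** Let $Y,Y'$ be independent with law $\mu$. Each of
$$\|Y-\tilde\pi\|^2-n_1,\qquad(Y-\tilde\pi)^\top(Y'-\tilde\pi),\qquad(\tilde\pi-\pi^*)^\top(Y-\tilde\pi)$$
is a sum of independent centered bounded terms, with total variance at most $n_1$. By Bernstein's inequality, each is at most $\delta^{1/3}n_1$ in absolute value, except with probability $Ce^{-c\delta^{2/3}n}$.

Put $a=(\tilde\pi-\pi^*)/\sqrt{Nv}$, $V=n_1/(Nv)$, $\xi=w-a$ and $\xi'=w'-a$. By (E2), $\xi=(Y-\tilde\pi)/\sqrt{Nv}+O(N^{-1/3})$ on the support of $\nu$. Since $\nu'\le e^{\delta n}\mu$, outside a set of $\nu'\otimes\nu'$-mass $e^{-\sqrt N}$ we have
$$\|\xi\|^2,\ \|\xi'\|^2=V+o(V),\qquad\xi^\top\xi',\ a^\top\xi,\ a^\top\xi'=o(V).$$
For such pairs, $\|w\|=1$ also gives $\|a\|^2=1-V+o(V)$.

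**Third step: a second moment.** Shifting $G$ by $\tau a$ gives
$$\mathbb E_G\big|\nu'[e^{zG^\top w}]\big|=e^{\tau^2\|a\|^2/2}\,\mathbb E_G\big|\nu'[e^{z(G+\tau a)^\top\xi}]\big|.$$
By the Cauchy–Schwarz inequality, the square of this quantity is at most
$$(\nu'\otimes\nu')\Big[\Big|\exp\Big(\tau^2\|a\|^2+\tfrac12z^2\|\xi\|^2+\tfrac12\bar z^2\|\xi'\|^2+|z|^2\xi^\top\xi'+\tau z\,a^\top\xi+\tau\bar z\,a^\top\xi'\Big)\Big|\Big].$$
The real part of the exponent is $\tau^2-\omega^2V+o(\tau^2V)$ for the pairs of the second step, and at most $C\tau^2$ for the others. Since $\omega^2V\ge cL^{\varepsilon/4}$, this proves (17). ∎

### A.7 Proof of Theorem 1

By Proposition 3(a), after halving $\varepsilon$, it suffices to treat cells that satisfy (5). Part (ii) then follows from Lemma 1.

**Proof of (iii).** Apply Proposition 5 with $B=S$. With probability tending to one, $\nu(Y)\le e^{n/2}\mu(Y)$ and $\mu(Y)\le e^{-n}$. The measure $\nu$ is obtained from $\overline{\mathbb P}$ by conditioning on a subset that contains $Y$. Hence $\overline{\mathbb P}(Y)\le\nu(Y)\le e^{-n/2}$.

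Moreover, the unconditional probability that $\overline{\mathbb P}(Y)\le e^{-n/2}$ and $|E_{\widehat M}|<e^{N/L}$ is at most $e^{N/L-n/2}$, which tends to zero.

**Proof of (i), first step: a discretization.** Fix $x>0$ and put $\kappa=\varepsilon/8$. For $j\in\mathcal N$, let $B_j$ be $\operatorname{sign}(T_j)$ times $0$, $1$, $2$ or $3$, according as $\zeta_j$ lies in $(-\infty,-\kappa]$, $(-\kappa,0]$, $(0,x]$ or $(x,\infty)$. Let $A_j$ be obtained from $B_j$ by merging the levels 2 and 3.

The vector $B_{-j}$ is a summary, with $\varsigma_l=\operatorname{sign}(B_l)$ for $l\ne j$, since $|\varsigma|=(e^\kappa+o_{\mathbb P}(1))\bar s$. By Lemma 2, given $T_j>\tau$, the conditional probability of $\{\zeta_j>x\}$ knowing $(X,B_{-j})$ tends to $e^{-x}$ in mean. The same holds given $T_j<-\tau$. Therefore, uniformly in $j$ by exchangeability,
$$I(B_j;X,B_{-j}\mid A_j)=o(\bar s/d).\tag{18}$$

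**Second step: the lasso adds little information.** The variable $S_j^0$ is a function of $A_j$. The event $A_j\ne0$ has probability of order $\bar s/d$. Given this event, $S_j\ne S_j^0$ has probability $o(1)$, by Proposition 3(b). The same proposition gives
$$\mathbb P(S_j\ne0,\ A_j=0)\le C(\bar s/d)e^{-c\sqrt L}=o\big(\bar s/(dL)\big).$$
Hence $H(S_j\mid A_j)=o(\bar s/d)$. Since $k=o(\bar s)$, we obtain
$$H(S\mid A)=o(\bar s).\tag{19}$$

**Third and final step.** The $B_j$ are independent given $A$. By the chain rule, (18) and (19),
$$\sum_jI(B_j;X,S\mid A)\le I(B;X,S\mid A)\le\sum_jI(B_j;X,B_{-j}\mid A_j)+H(S\mid A)=o(\bar s).$$
Since $\mathbb P(\zeta_j>x\mid\zeta_j>0)\to e^{-x}$, the Pinsker and Cauchy–Schwarz inequalities give
$$\mathbb E\sum_{j:\zeta_j>0}\big|\mathbb P(\zeta_j>x\mid X,S,A)-e^{-x}\big|=o(\bar s).$$

By Proposition 3(b), replacing the index set by $J$ costs $o(\bar s)$. Since $J$ is a function of $S$, Jensen's inequality then removes $A$ from the conditioning.

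By Lemma 1 and the bound on the density of $\zeta_j$, the indicators of $\{\zeta_j>x\}$ and $\{\lambda|\hat\vartheta_j|>x\}$ differ for a fraction $o_{\mathbb P}(1)$ of the $j\in J$. Thus
$$\mathbb E\Big[\frac1{s\vee1}\sum_{j\in J}\big|\mathbb P(p_j<e^{-x}\mid X,S)-e^{-x}\big|\Big]\longrightarrow0.$$
The event $\mathcal A_-$ is a function of $S$, so a second use of Jensen's inequality removes the conditioning on the cell. A finite grid of values of $x$ and monotonicity give the supremum over $\alpha$. A last use of Jensen's inequality replaces $S$ by $\widehat M$. ∎

### A.8 Proof of Theorems 2 and 3

We may assume $\bar s\ge\sqrt N$. Otherwise both statements are void with probability tending to one.

Let $\mathcal H=\sigma(\mathcal F_0,\widehat M,X_{\widehat M})$. We work on an $\mathcal H$-measurable event, holding w.h.p., on which (3), Proposition 2(c) and Proposition 4 are true, $s=(1+o(1))\bar s$, and $\|T_J-\tau S_J\|\le C\sqrt{s/L}$. Put
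$$\Gamma=s\tau^2/\rho^2\asymp sL/N,\qquad g=X_J^\perp S_J/\sqrt s.$$

**First step: the inactive columns.** For $Y'\in\{0,1\}^N$, let $\vartheta'$ and $r'$ be the solution and the residual of the lasso with response $Y'$, restricted to the columns in $\widehat M$. They are $\mathcal H$-measurable. Call $Y'$ a *candidate* if $X_J^\top r'=\lambda S'$ for some $S'\in\{\pm1\}^J$.

Every $Y'\in E_{\widehat M}$ is a candidate and satisfies $|X_l^\top r'|\le\lambda$ for all $l$. Given $\mathcal H$, the inactive null columns are independent standard Gaussian vectors conditioned on $|X_l^\top r|\le\lambda$. With $h\sim\mathcal N(0,\mathrm{Id}_N)$, this gives
$$\mathbb P(Y'\in E_{\widehat M}\mid\mathcal H)\le e^{-\Lambda},\qquad\Lambda=(d-k-s)\,\mathbb P_h\big(|h^\top r'|>\lambda\ge|h^\top r|\big).$$
It suffices to show that the sum of $e^{-\Lambda}$ over the relevant candidates tends to zero.

Put $x=\frac{\lambda^2}2(\|r\|^{-2}-\|r'\|^{-2})$. The probability in $\Lambda$ is at least $2\bar\Phi(\lambda/\|r'\|)-2\bar\Phi(\lambda/\|r\|)$, and $\bar\Phi(t)e^{t^2/2}$ is decreasing. Hence
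$$\Lambda\ge(1-o(1))\,s\,(e^x-1)_+ .\tag{20}$$

**Second step: local estimates.** Consider a candidate that differs from $Y$ on a set $F$ of size $m$, with $1\le m=o(N)$. Put
$$\delta=Y'-Y,\qquad u=X(\vartheta'-\hat\vartheta)\in\mathcal W,\qquad\Delta=r'-r=\delta-\bar Du,$$
where $\bar D$ is a diagonal matrix of secant slopes of $\sigma$.

The subdifferential of $\|\cdot\|_1$ is monotone, so $u^\top\Delta\ge0$. Splitting this sum over $F$ and its complement, Proposition 4 gives
$$\frac{c\|u\|^2}{1+\|u\|/\sqrt N}\le u_F^\top\Delta_F\le C\sqrt{\frac{s+\ell(m)}N}\,\|u\|\,\|\Delta_F\|.$$
We have $\|\Delta_F\|\le\min(2\sqrt m,\|\Delta\|)$. This gives first $\|u\|=o(\sqrt N)$, then $\|u\|\le C\|\Delta\|$, and finally
$$\|u\|^2\le Cm\,\frac{s+\ell(m)}N,\qquad\|\Delta\|\asymp\sqrt m.\tag{21}$$
Since $\|g_F\|^2\le C(s+\ell(m))$ and $\|g\|\le C\sqrt N$, it follows that
$$|g^\top\delta|+|g^\top\Delta|\le C\sqrt{m(s+\ell(m))}.\tag{22}$$

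Let $q$ be the number of $j\in J$ with $S'_j\ne S_j$. Restrict the identity $X_J^\top\Delta=\lambda(S'-S_J)$ to these indices. This gives $2\lambda\sqrt q\le(\tau\sqrt q+C\sqrt N)\|\Delta\|$. As $\tau\|\Delta\|=o(\lambda)$, we get $q\le Cm/L$.

Multiplying the same identity by $S_J/\sqrt s$ gives
$$(1+o(1))\,\tau\sqrt s\;w^\top\Delta+g^\top\Delta=-2\lambda q/\sqrt s .$$
With (3), this becomes
$$r^\top\Delta=-(1+o(1))\frac{g^\top\Delta}{\sqrt\Gamma}+O\Big(\frac m\Gamma+\eta\sqrt{\frac{Nm}L}\Big).\tag{23}$$
In particular, by (22),
$$|r^\top\Delta|\le C\Big(\sqrt{\frac{Nm}L}+\sqrt{\frac{m\,\ell(m)}\Gamma}+\frac m\Gamma\Big).\tag{24}$$
We also record that
$$sx=(1+o(1))\,\frac\Gamma2\big(\|\Delta\|^2+2r^\top\Delta\big).\tag{25}$$

**Third step: small distances.** Suppose $\ell(m)\le s$ and $m\le s^2L/N$. By (24), $|r^\top\Delta|\le C\sqrt{Nm/L}$. Hence $r'=(1+a)r+\Delta^\perp$, with $\Delta^\perp\perp r$, $|a|\lambda\le C\sqrt m$ and $\|\Delta^\perp\|\ge c\sqrt m$.

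The event $\lambda-\sqrt m\le h^\top r\le\lambda$ has probability at least $c(s/d)\sqrt{Lm/N}$. Given this event, $h^\top r'>\lambda$ has probability at least $c$. Therefore
$$\Lambda\ge cs\sqrt{Lm/N}.\tag{26}$$

For $m\le Cs^2/(NL^2)$, both conditions hold and (26) gives $\Lambda\ge2\ell(m)$. Since $\sum_{m\ge1}\binom Nme^{-2\ell(m)}\to0$, Theorem 3 is proved.

For Theorem 2, we may assume $\bar s\ge(1+\varepsilon/2)s_c$, and that either $\bar s/s_c\to\infty$ or $\bar s\le Cs_c$. Let $\omega=\sqrt{s/s_c}$ in the first case, and let $\omega$ be a small constant in the second.

For $m\le\omega N/L$, both conditions of this step hold again. The function $t\mapsto\sqrt t\log(e/t)$ increases near zero, so (26) gives
$$\frac{\Lambda}{\ell(m)}\ge\frac{cs}{s_c\sqrt\omega}\ge2 .$$
These candidates contribute $o(1)$ to the sum.

**Fourth step: large distances.** Now $\Gamma\to\infty$. If $\|r'\|>(1+L^{-1/2})\|r\|$, then $x\ge c\sqrt L$, and (20) gives $\Lambda\ge N$. Such candidates contribute at most $2^Ne^{-N}$.

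Every other candidate satisfies
$$\lambda\sqrt s=\|X_J^\top r'\|\le\|T_J\|\,|w^\top r'|+CN.$$
Here $\|T_J\|=(1+o(1))\tau\sqrt s$ and $\lambda\sqrt s=\rho^2\sqrt\Gamma\gg N$. Hence $|w^\top r'|\ge(1-o(1))\rho$, while $\|r'\|\le(1+o(1))\rho$.

Replacing $Y'$ by $1-Y'$ changes $r'$ into $-r'$ and preserves $\Lambda$. We may thus assume $w^\top r'>0$, and then $\|r'-r\|=o(\sqrt N)$. The entries $r_i$ and $r_i'$ have opposite signs on $F$, so $\|r_F\|=o(\sqrt N)$. By Proposition 2(c), $m=o(N)$, uniformly over these candidates.

It remains to treat $\omega N/L<m=o(N)$. In this range, $\ell(m)\le(1+o(1))\,m\log L$.

**Fifth step: the case $\bar s/s_c\to\infty$.** Here $\omega\to\infty$ and $\Gamma/\log L\to\infty$, so (24) gives $r^\top\Delta=o(m)$. By (20), (21) and (25), $\Lambda\ge c\Gamma m\ge2\ell(m)$. This settles the case.

**Sixth and final step: the case $\bar s\le Cs_c$.** We are in the sparse case. Moreover $\rho^2=(1+o(1))Nv$ and $\tau^2=(2+o(1))L$. Hence
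$$\Gamma\ge8(1+\varepsilon/3)\log L,\qquad s+\ell(m)\le C\Gamma m.$$
By (21), $\|u\|=o(\sqrt m)$ and $\sqrt N\|u\|\le Cm\sqrt\Gamma$. In particular $\|\Delta\|^2=(1+o(1))m$.

We claim that $g^\top\bar Du=o(\sqrt N\|u\|)$. Both $\sigma(X\hat\vartheta)$ and $\sigma(X\vartheta')$ are within $o(\sqrt N)$ of $\pi^*$. Each entry of $\bar D$ equals $p(1-p)$ for some $p$ between the corresponding entries of these two vectors. So $\operatorname{Tr}(\bar D-D)^2=o(N)$. With $\theta=\vartheta'-\hat\vartheta$, Proposition 4(c) gives
$$g^\top\bar Du=Nv\,S_J^\top\theta_J/\sqrt s+o(\sqrt N\|u\|).$$
By Proposition 4(a), $|T_J^\top\theta_J|+\sqrt N\|\theta_J\|\le C\|u\|$. Hence $\tau|S_J^\top\theta_J|\le C\|u\|$, and the first term is $O(\sqrt{N/\Gamma}\,\|u\|)$. The claim follows.

Combining the claim with (20), (22), (23) and (25), we find
$$\Lambda\ge\frac{\Gamma m}2-\sqrt\Gamma\,g^\top\delta-o(\Gamma m).\tag{27}$$

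For a fixed signed support, $g\sim\mathcal N(0,\mathrm{Id}-ww^\top)$, so $\mathbb E\exp(\frac12\sqrt\Gamma g^\top\delta)\le e^{\Gamma m/8}$. Use Markov's inequality, a union bound over $m$, and (4) with exponent $\sqrt\eta\,\bar s$. With probability tending to one, for all $m$,
$$\sum_{|F|=m}\exp\big(\tfrac12\sqrt\Gamma\,g^\top\delta\big)\le N\exp\big(\sqrt\eta\,\bar s+\ell(m)+\Gamma m/8\big).$$
This event is $\mathcal H$-measurable. Since $\Lambda\ge0$, we have $e^{-\Lambda}\le e^{-\Lambda/2}$. By (27), the candidates at distance $m$ contribute at most
$$\exp\big(m\log L-\Gamma m/8+o(\Gamma m)\big)\le e^{-cm\log L}.$$
The sum over $m>\omega N/L$ tends to zero. ∎

### A.9 Proof of Corollary 1

In this section we do not condition on a cell.

**(a)** Under $\vartheta=0$, the conditional law of $Y$ is uniform on $E_{\widehat M}$. A selective test therefore satisfies $\phi(X,Y)\le\alpha|E_{\widehat M}|$. Theorem 2 concludes.

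**(b)** Draw $\xi$ uniformly, then draw $Y$ from the corresponding alternative. The pair $(X,Y)$ has the null law. Given $(X,Y)$, the $\xi_i$ are independent with means $hr_i^*$.

A selective test satisfies $\phi\le\alpha/\overline{\mathbb P}(Y)$, and $\mathbb E[1/\overline{\mathbb P}(Y)\mid X,\widehat M]=|E_{\widehat M}|$. Theorem 2 gives the upper bound on the power.

For the lower bound, draw $Y'$ independently from $\overline{\mathbb P}$. The conditional probability that $\xi^\top Y'\ge\xi^\top Y$, given $(X,Y,\xi)$, is an exactly valid selective $p$-value.

By Theorem 1(iii), $\overline{\mathbb P}(Y')\le e^{-N/L}$ with probability tending to one. A Hamming ball of radius $N^{0.9}$ has $e^{o(N/L)}$ points. So, with probability tending to one, $Y$ and $Y'$ differ on a set $F$ with $|F|\ge N^{0.9}$. Also $\min_i|r_i^*|\ge e^{-C\sqrt L}$ with probability tending to one.

Given $(X,Y,Y')$, the variable $\xi^\top(Y-Y')$ has mean $h\sum_{i\in F}|r_i^*|\gg\sqrt{|F|}$ and variance at most $|F|$. The expected $p$-value therefore tends to zero. ∎

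### A.10 Proof of Proposition 1

**(a)** Let $b<1$. By (2), $\rho\le(1+o(1))\sqrt{Nv}$, so $\bar s\le N^{b+o(1)}$. Then (2) gives $\rho=(1+o(1))\sqrt{Nv}$, and so $\bar s=N^{b+o(1)}$.

Let $b>1$. If $\bar s=o(N)$ along a subsequence, (2) would again give $\bar s=N^{b+o(1)}$, which is absurd. In both cases, Proposition 3(a) concludes.

**(b)** Put $\gamma=\bar sL/N$. The Gaussian tail estimate gives
$$\log\gamma+\Big(\frac{\tau^2}2-\frac{\lambda^2}{2Nv}\Big)=\frac{8\kappa v_2}v\log L+O(1).\tag{28}$$
By (2), the term in parentheses lies between $c\gamma-C$ and $C\gamma+C$. Hence $\gamma\asymp\log L$, and Lemma 1 applies.

That lemma, Proposition 3(b) and the law of large numbers give
$$\lambda\|\hat\vartheta_J\|_1=(1+o(1))s,\qquad\lambda\|\hat\vartheta_J\|\le C\sqrt s.$$
It follows that $T_J^\top\hat\vartheta_J=(1+o(1))s/\rho$.

With the notation of Section A.4, we obtain from (14), (E2) and Proposition 4(c) that
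$$w^\top(r^*-r)=w^\top Du+O(\varrho^2/\sqrt N)=\frac{v_2}v\cdot\frac s\rho+o(s/\sqrt N).$$
The left side equals $\sqrt{Nv}-\rho+o(\sqrt N/L)$. Therefore
$$1-\frac{\rho}{\sqrt{Nv}}=(1+o(1))\frac{v_2\bar s}{v^2N}.$$
The term in parentheses in (28) is then $(2+o(1))v_2\gamma/v^2$. Hence $\gamma=(4\kappa v+o(1))\log L$, which means $\bar s/s_c\to\kappa$. Proposition 3(a) concludes. ∎
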